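# Counting, Sampling and Random Access for Rule Sets with Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Enumeration algorithms list rule models from better to worse, but a list of exponential length can only be read near its top. We show that such a list can be explored without being generated. We consider rule sets over $n$ candidate rules in two settings: a monotone submodular objective with a size bound, and a non-negative submodular objective with no constraint. Let $\alpha=1-1/e-\varepsilon$ in the first setting and $\alpha=1/2-\varepsilon$ in the second. For any threshold $\theta$, our randomized algorithm builds a family that contains every model of value at least $\theta$ and no model of value below $\alpha\theta$. The family can be sampled exactly uniformly and counted with small relative error. We also build an $\alpha$-approximately descending order of all models in which any rank can be reached directly, up to a small relative error. In the first setting the time is polynomial, with an exponent independent of $\varepsilon$, for $\varepsilon\ge(\ln n)^{-1/6}$. In the second it is polynomial in $1/\varepsilon$ as well. Both constants are optimal with polynomially many value queries, and access to exact ranks is impossible in the first setting.

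## 1 Introduction

**Background and Motivation** A dataset seldom singles out one rule model. Hara and Ishihata (2018) therefore proposed listing many models, so that a user can compare explanations and choose among them. Their list is *$\alpha$-correct*: each model has at least $\alpha$ times the value of every later one. For rule sets learned greedily, they obtained $\alpha=1-1/e$.

The set of good models, now called the *Rashomon set*, may be exponentially large. The first few entries of a list then say little about the following questions.

- How many good models are there? This number is used to measure the difficulty of a learning task (Semenova, Rudin, and Parr 2022).
- What does a typical good model look like? The top entries may all be variants of one model.
- What is found far down the list, and how good is it?

Hara and Ishihata end by asking how a user can avoid inspecting every listed model. We show that the three questions can be answered in polynomial time, under their notion of correctness. The approximation ratio is, up to $\varepsilon$, the best one available for finding a *single* model.

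**Contributions** Let $\alpha^*=1-1/e$ for monotone submodular objectives with a size bound. Let $\alpha^*=1/2$ for non-negative submodular objectives with no constraint.

1. For any $\theta$, we count approximately and sample exactly uniformly a family that lies between the Rashomon sets at thresholds $\theta$ and $(\alpha^*-\varepsilon)\theta$ (Theorem 11).
2. We represent an $(\alpha^*-\varepsilon)$-correct order of all feasible models. One can estimate the rank of a model, sample uniformly from the models up to it, and retrieve a model of rank $(1\pm\delta)K$, even for exponentially large $K$ (Theorem 12).
3. We show that $\alpha^*$ cannot be increased. We also show that, in the monotone setting, retrieving exact ranks needs superpolynomially many value queries for every constant ratio (Theorem 13).

The algorithms are randomized, and Table 1 gives their running times. They rest on a structural fact. Within each layer of the model space, the Rashomon set lies in a halfspace that is only polynomially larger than an explicit family rich in approximately good models.

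Ranked enumeration goes back to Lawler (1972), and approximate orders to Fagin, Lotem, and Naor (2003). Ajami and Cohen (2019) and Kobayashi, Kurita, and Wasa (2020) gave approximate enumeration algorithms for covering problems. The latter also output a family lying between two level sets. All these methods produce solutions one after another.

Exact Rashomon sets have been computed for rule lists (Mata, Kanamori, and Arimura 2022) and decision trees (Xin et al. 2022). The work closest in purpose is by Ciaperoni, Xiao, and Gionis (2024), who count and sample rule sets by combining hashing with branch and bound. They treat the exact Rashomon set of a misclassification objective and have no polynomial time bound.

The work closest in technique is variational inference for log-submodular models (Djolonga and Krause 2014). Constant-factor guarantees are known for the *logarithm* of the partition function of certain models (Djolonga, Jegelka, and Krause 2018) and for the mean-field objective (Bian, Buhmann, and Krause 2018). A constant factor in a logarithm leaves an exponential gap in a count, whereas our sampler needs a polynomial gap for a level set. We also draw on maximum-entropy counting (Barvinok and Hartigan 2010; Singh and Vishnoi 2014) and on sampling from a rounded knapsack (Dyer 2003).

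**Settings and Notations** The candidate rules form the set $T=\{1,\dots,n\}$, with $n\ge 8$. A model is a subset $X\subseteq T$, identified with its indicator vector. The objective $f:2^T\to\{0,1,\dots,M\}$ is given by a value oracle, and $M$ is known. We write $f(j|S)=f(S\cup\{j\})-f(S)$ and $\operatorname{logit}z=\ln\frac z{1-z}$. For $x\in[0,1]^n$, let $H(x)=\sum_j h(x_j)$, where $h$ is the binary entropy in nats. We treat evaluations of $\exp$ and $\ln$ as exact; polynomially many bits of precision suffice.

## 2 Preliminaries

**Rule Sets** We denote the family of feasible models by $\mathcal F$.

**Assumption 1.** The function $f$ is submodular, and one of the following holds.

- **(A)** $f$ is monotone and $\mathcal F=\{X:|X|\le I\}$. Here $\alpha^*=1-1/e$.
- **(B)** $\mathcal F=2^T$. Here $\alpha^*=1/2$.

Setting (A) includes the rule set problem of Hara and Ishihata (2018), in which $f(X)$ counts the positive samples covered by $X$. Setting (B) includes the non-monotone objective of Lakkaraju, Bach, and Leskovec (2016), scaled to integers.

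We divide $\mathcal F$ into *layers*. In (A), a layer consists of all $k$-subsets of $T$ for one $k\le I$. In (B), the only layer is $2^T$.

**Multilinear Extension** Let $F(x)$ be the expected value of $f$ on a random set that contains each $j$ independently with probability $x_j$. We use the following standard facts about submodular $f$ (Calinescu et al. 2011).

- The derivative $\partial_jF$ does not depend on $x_j$ and is non-increasing in the other coordinates.
- $F$ is concave along non-negative directions.
- $F$ is convex along $e_j-e_{j'}$, where $e_j$ is the $j$-th unit vector.

**Indexed Families** An ordered family of models is *indexed* if we can efficiently compute its size, its $i$-th member, and whether and where a given model occurs in it. We use two kinds.

A *slab* in a layer $\Omega$ is a family $\{X\in\Omega: a\le\sum_{j\in X}w_j\le b\}$ with integer weights $w_j$, where $b=\infty$ is allowed. Dynamic programming counts the subsets of $\{j,\dots,n\}$ of each size and weight. This indexes the slab lexicographically in time polynomial in $n$ and $\max_j|w_j|$.

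A *box* is a family $\{X:|X\cap T_i|=k_i\text{ for all }i\}$, where the sets $T_i$ partition $T$. It is a product of slabs and is indexed in mixed radix.

## 3 Problem Formulation

The Rashomon set at threshold $\theta$ is $\mathcal R(\theta)=\{X\in\mathcal F:f(X)\ge\theta\}$. It is NP-hard even to decide whether it is empty, so some relaxation is needed. We use that of Hara and Ishihata (2018). They apply it to the possible outputs of a learner, and we apply it to all of $\mathcal F$.

**Definition 2.** A total order of $\mathcal F$ is *$\alpha$-correct* if $f(X)\ge\alpha f(Y)$ whenever $X$ precedes $Y$.

Every prefix of such an order satisfies their necessity and sufficiency conditions.

**Problem 3 (Counting and Sampling).** Given $\theta>0$, represent a family $\mathcal Z$ with
$$\mathcal R(\theta)\subseteq\mathcal Z\subseteq\mathcal R(\alpha\theta).$$
Support membership tests, exactly uniform sampling when $\mathcal Z\neq\emptyset$, and estimation of $|\mathcal Z|$ within a factor $1\pm\delta$.

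**Problem 4 (Random Access).** Represent one $\alpha$-correct order of $\mathcal F$, and support the following operations.

- Compare$(X,Y)$: decide which model comes first.
- Sample$(X)$: draw exactly uniformly from the models up to and including $X$.
- Rank$(X)$: estimate the rank of $X$ within a factor $1\pm\delta$.
- Select$(K)$: for $1\le K\le|\mathcal F|$, return a model whose rank is in $[(1-\delta)K,(1+\delta)K]$.

The construction may fail with probability $\delta$. After a successful construction, each estimate and each Select may fail with probability $\delta$. Sampling times are expected times. We call an algorithm *efficient* if its time is bounded by a fixed polynomial in $n$, $\log M$, $1/\delta$ and the quantity $Q$ in Table 1.

*Table 1: Guarantees for Problems 3 and 4.*

| Setting | Ratio $\alpha$ | $Q$ |
|---|---|---|
| (A) monotone, size bound | $1-1/e-\varepsilon$ | $(\ln n)^{1/\varepsilon^5}$ |
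| (B) non-negative, unconstrained | $1/2-\varepsilon$ | $1/\varepsilon$ |

In both settings $Q\ge1/\varepsilon$. In (A), $Q=n^{o(1)}$ whenever $\varepsilon\ge(\ln n)^{-1/6}$, so the ratio $1-1/e-o(1)$ is reached in polynomial time.

Until Theorem 11 we assume $\varepsilon\le1/32$. A model is *good* for $\theta$ if $f(X)\ge(\alpha^*-15\varepsilon)\theta$. "With high probability" means that the failure probability can be reduced to any $\gamma$ at a cost polynomial in $\log(1/\gamma)$. Union bounds over polynomially many such events are implicit.

Both problems reduce to the following statement, which is proved in Sections 4 and 5.

**Proposition 5.** Given $\theta>0$ and a layer $\Omega$, an efficient algorithm does one of the following with high probability. It correctly reports that $\mathcal R(\theta)\cap\Omega=\emptyset$, or it returns indexed families $\mathcal C,\mathcal B\subseteq\Omega$, with $\mathcal B\ne\emptyset$, such that

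1. $\mathcal R(\theta)\cap\Omega\subseteq\mathcal C$;
2. at least a fraction $\rho$ of $\mathcal B$ is good for $\theta$;
3. $|\mathcal B|\ge\rho|\mathcal C|$.

Here $\rho=(nQ)^{-c}$ for an absolute constant $c$.

We call $\mathcal C$ the *cover* and $\mathcal B$ the *padding*.

## 4 Covering Algorithm

In this section we find a cover whose size is bounded by the entropy of a fractional solution of high value.

**Normalization** Divide $f$ by $\theta$, so that the threshold is $1$. In (A), replace $f$ by $\min\{f,1\}$, which is monotone submodular and has the same good models. A layer with $k\in\{0,n\}$ has one member and is checked directly, so we assume $0<k<n$.

In (B), the deterministic double greedy algorithm finds a set of value $A\ge\frac13\max f$ (Buchbinder et al. 2015). Suppose $A\ge4$. A uniformly random set has expected value at least $\frac14\max f$ (Feige, Mirrokni, and Vondrák 2011). Its value is therefore at least $1/2$ with probability at least $\frac14-\frac1{2\max f}\ge\frac18$. In this case $\mathcal C=\mathcal B=2^T$ proves Proposition 5. We may thus assume $f\le12$.

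**Affine Upper Bounds** For $x\in[0,1]^n$, put $\hat x=x$ in (A) and $\hat x_j=\frac14+\frac{x_j}2$ in (B).

**Lemma 6.** Given $x$, an efficient procedure $\mathrm{Bound}(x)$ returns an affine function $U$ that, with high probability, has the following properties.

1. $U(X)\ge f(X)$ for all $X\subseteq T$.
2. Every linear coefficient of $U$ has absolute value at most $13$.
3. If $U(x)\ge1-2\varepsilon$, then $F(\hat x)\ge\alpha^*-2\varepsilon$.

Case (A) is a sampling version of an inequality of Calinescu et al. (2007). Case (B) combines the hybrid argument of Buchbinder et al. (2015) with the rounding probabilities that Trevisan (1998) used for directed cuts.

*Proof.* (A) For $S\subseteq T$, let $U_S(X)=f(S)+\sum_{j\in X}f(j|S)$. Then $f(X)\le f(X\cup S)\le U_S(X)$ (Nemhauser, Wolsey, and Fisher 1978), and the coefficients lie in $[0,1]$.

Draw $t\in[0,1]$ with density $e^t/(e-1)$, and let $S$ contain each $j$ independently with probability $tx_j$. Put $G(t)=F(tx)$. Monotonicity gives $G'(t)\ge\sum_jx_j\mathbb E[f(j|S)\mid t]$. Hence
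$$\mathbb E\,U_S(x)\le\int_0^1\frac{e^t\,(G(t)+G'(t))}{e-1}\,dt=\frac{eG(1)-G(0)}{e-1}\le\frac{F(x)}{\alpha^*}.$$
By Markov's inequality, $F(x)\ge(1-\varepsilon)\alpha^*U_S(x)$ with probability at least $\varepsilon$. We draw many sets $S$ and return the function with the smallest $U_S(x)$. Property 3 follows from $(1-\varepsilon)(1-2\varepsilon)\alpha^*\ge\alpha^*-2\varepsilon$.

(B) Write $y=\hat x$, and define
$$a_j=\partial_jF(y_1,\dots,y_{j-1},0,\dots,0),\qquad b_j=-\partial_jF(y_1,\dots,y_{j-1},1,\dots,1).$$
At every point whose first $j-1$ coordinates agree with $y$, the derivative $\partial_jF$ lies in $[-b_j,a_j]$. In particular $a_j+b_j\ge0$. Changing $X$ into $y$ one coordinate at a time gives
$$f(X)\le U_0(X):=F(y)+\sum_j\big[X_j(1-y_j)a_j+(1-X_j)y_jb_j\big].$$
Substituting $y_j=\frac14+\frac{x_j}2$ gives the identity
$$x_j(1-y_j)a_j+(1-x_j)y_jb_j=\frac{y_ja_j+(1-y_j)b_j}2-\frac{(2x_j-1)^2}8(a_j+b_j).$$
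By telescoping, $\sum_jy_ja_j=F(y)-f(\emptyset)$ and $\sum_j(1-y_j)b_j=F(y)-f(T)$. Therefore $U_0(x)\le2F(y)$.

Since $f\le12$, sampling gives overestimates of $F(y)$, $a_j$ and $b_j$, each with error at most $\varepsilon/(n+1)$. Let $U$ be $U_0$ with these estimates in place of the true values. Then $U_0\le U\le U_0+\varepsilon$ on $[0,1]^n$, and the coefficients are at most $13$ in absolute value. If $U(x)\ge1-2\varepsilon$, then $F(y)\ge(1-3\varepsilon)/2$. □

**The Algorithm** Algorithm 1 combines these bounds with an exponential potential, as in boosting (Freund and Schapire 1997). It inserts bounds that the current distribution violates. It also deletes bounds that the distribution satisfies with room to spare, which is what makes the cover small.

**Algorithm 1: Covering Algorithm**

1. Set $\eta=\varepsilon/(13n)^2$, and let $\mathcal U$ be an empty multiset.
2. Repeat $\lceil2n/(\eta\varepsilon)\rceil$ times:
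   - Put $V=\eta\sum_{U\in\mathcal U}(U-1+\varepsilon)$.
   - Compute the mean $x$ of the distribution $\mu(X)\propto e^{V(X)}$ on $\Omega$.
   - If some $U\in\mathcal U$ has $U(x)>1$, delete one copy of it.
   - Otherwise compute $U=\mathrm{Bound}(x)$. If $U(x)<1-2\varepsilon$, insert $U$ into $\mathcal U$. If not, **return** $V$ and $x$.
3. **Return** "empty".

In (B), $\mu$ is a product distribution. In (A), its mean is given by ratios of elementary symmetric polynomials, which dynamic programming evaluates.

**Correctness**

**Lemma 7.** With high probability, the following holds. If Algorithm 1 returns "empty", then $\mathcal R(1)\cap\Omega=\emptyset$. Otherwise $F(\hat x)\ge\alpha^*-2\varepsilon$, and we obtain a slab $\mathcal C\supseteq\mathcal R(1)\cap\Omega$ with weights of size $O(n^2/\varepsilon)$ and
$$|\mathcal C|\le e^{H(x)+1}.$$

*Proof.* Assume that all calls to Bound succeed, and let $\Psi=\ln\sum_{X\in\Omega}e^{V(X)}$.

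An insertion or deletion adds $\eta W$ to $V$, where $W=\pm(U-1+\varepsilon)$. In both cases $\mathbb E_\mu W<-\varepsilon$, and $W$ ranges over an interval of length at most $13n$. By Hoeffding's lemma, $\Psi$ changes by
$$\ln\mathbb E_\mu e^{\eta W}\le-\eta\varepsilon+\eta^2(13n)^2/8=-\tfrac78\eta\varepsilon.$$
Initially $\Psi\le n\ln2$, so $\Psi<0$ if the loop runs to its end. On the other hand, every $Y\in\mathcal R(1)\cap\Omega$ satisfies
$$V(Y)\ge\beta:=\eta\varepsilon|\mathcal U|\ge0,$$
which forces $\Psi\ge0$. This proves the first claim.

Now suppose that $V$ and $x$ are returned. Lemma 6 gives the bound on $F(\hat x)$. Since no deletion was possible, $V(x)\le\beta$. Write $V(X)=v_0+\sum_{j\in X}v_j$. The bound on the number of iterations gives $|v_j|=O(n/\varepsilon)$. Define
$$\mathcal C=\Big\{X\in\Omega:\sum_{j\in X}\lceil nv_j\rceil\ge n(\beta-v_0)\Big\}.$$
This slab contains every $X\in\Omega$ with $V(X)\ge\beta$, and hence contains $\mathcal R(1)\cap\Omega$. Each of its members has $V(X)\ge\beta-1$. Thus
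$$\ln|\mathcal C|\le\Psi-\beta+1\le\Psi-V(x)+1.$$
The quantity $\Psi-V(x)$ is the entropy of $\mu$, which is at most $H(x)$ by subadditivity. □

## 5 Padding Algorithms

We now turn $x$ into about $e^{H(x)}$ good models. A distribution with high entropy and high expected value is not enough, because its entropy might come from its poor outcomes. We need both properties to hold on the same models, with only a polynomial loss in their number.

**Setting (A)** We first move $x$ slightly towards the uniform point, which gains entropy. We then group rules with similar probabilities and fix how many rules are taken from each group, which loses entropy. The number of groups grows with $n$, so we cannot afford a constant loss per group. The main point of the proof is that the gain pays for nearly all of the loss.

**Lemma 8.** Let $0<z<1$ and $B\sim\mathrm{Bin}(N,z)$. Let $K\in\{\lfloor Nz\rfloor,\lceil Nz\rceil\}$ be random with mean $Nz$, and put $c(r)=-\ln\Pr[B=r]$. Then
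$$\mathbb E\,c(K)\le5\sqrt{Nz(1-z)}.$$
If $N\le n$ and $z\in[\varepsilon/n,1-\varepsilon/n]$, then also $c(K)\le\ln(n/\varepsilon)+3$ always.

*Proof.* By symmetry assume $z\le1/2$, and put $m=Nz\le2Nz(1-z)$.

If $m<1$, then $\Pr[B=0]\ge e^{-2m}$ and $\Pr[B=1]\ge me^{-2m}$. Hence $\mathbb E\,c(K)\le2m+m\ln(1/m)\le3\sqrt m$, and $c(K)\le2+\ln(1/m)$.

If $m\ge1$, Chebyshev's inequality puts mass at least $3/4$ on at most $5\sqrt m$ integers. The mode $\lfloor m+z\rfloor$ is $\lfloor m\rfloor$ or $\lceil m\rceil$, and it has probability at least $3/(20\sqrt m)$. For $r=\lfloor m\rfloor$,
$$\frac{\Pr[B=r+1]}{\Pr[B=r]}=\frac{m+(m-r)z/(1-z)}{r+1}\in\big[\tfrac12,2\big].$$
Hence $c(K)\le\ln(14\sqrt m)\le3\sqrt m$. Both claims follow in each case. □

**Lemma 9 (Rounding to a Large Box).** Let $f$ be non-negative, monotone and submodular. Let $x\in[0,1]^n$ have an integer sum $k$ with $0<k<n$. In time polynomial in $n$ and $1/\varepsilon$, one can draw a random box $\mathcal B$ of $k$-sets such that

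1. a uniform member $X$ of $\mathcal B$ has $\mathbb Ef(X)\ge(1-2\varepsilon)F(x)$, where the expectation is also over $\mathcal B$;
2. with probability at least $1-\varepsilon$,
$$\ln|\mathcal B|\ge H(x)-4\ln(n/\varepsilon)-O(\varepsilon^{-5}\ln\ln n).$$

*Proof.* *Step 1: grouping.* Put $p=k/n$, $L=\ln(n/\varepsilon)$ and $x'_j=(1-\varepsilon)x_j+\varepsilon p$. Then $x'_j\in[\varepsilon/n,1-\varepsilon/n]$. For integers $i$, let
$$T_i=\big\{j:\operatorname{logit}x'_j-\operatorname{logit}p\in[(i-\tfrac12)\varepsilon,(i+\tfrac12)\varepsilon)\big\}.$$
We keep only the nonempty groups, which have $|i|\le2L/\varepsilon+1$. Let $\zeta_i$ be the average of $x'$ over $T_i$, and let $z$ be the vector equal to $\zeta_i$ on $T_i$. Its coordinates sum to $k$.

The logits of $z_j$ and $x'_j$ differ by at most $\varepsilon$, so $z_j\ge e^{-\varepsilon}x'_j\ge(1-2\varepsilon)x_j$. Monotonicity and concavity give
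$$F(z)\ge F((1-2\varepsilon)x)\ge(1-2\varepsilon)F(x).\tag{1}$$

Let $d(\cdot\|p)$ be the binary relative entropy, and put $D(u)=\sum_jd(u_j\|p)$. Every $u\in[0,1]^n$ with sum $k$ satisfies $H(u)=nh(p)-D(u)$. Convexity gives $D(z)\le D(x')\le(1-\varepsilon)D(x)$. Therefore
$$H(z)\ge H(x)+\varepsilon D(z).\tag{2}$$

*Step 2: choosing the box.* We use randomized pipage steps (Srinivasan 2001; Ageev and Sviridenko 2004; Calinescu et al. 2011). A step takes two fractional coordinates $j,j'$ and moves along $\pm(e_j-e_{j'})$ until one of them is integral. The sign is random, with probabilities that make the expected move zero. By convexity, a step does not decrease the expectation of $F$.

Start from $z$. Within each group, apply steps to uniformly random pairs of fractional coordinates until at most one is left. Then repeatedly apply a step to the two fractional coordinates with the smallest group indices. The result is a $k$-set $X$ with $\mathbb Ef(X)\ge F(z)$.

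Put $k_i=|X\cap T_i|$ and $m_i=|T_i|\zeta_i$, and let $\mathcal B$ be the box with counts $k_i$. The law of $X$ is invariant under permutations within groups, so $X$ is uniform in $\mathcal B$ given $\mathcal B$. Together with (1), this proves property 1.

Each $k_i$ is $\lfloor m_i\rfloor$ or $\lceil m_i\rceil$ and has mean $m_i$. Moreover,
$$\Big|\sum_{i\le r}(k_i-m_i)\Big|<1\quad\text{for every }r.\tag{3}$$
Indeed, the total of the groups up to $r$ is unchanged until they contain at most one fractional coordinate. From then on, only that coordinate changes within these groups.

*Step 3: the size of the box.* Let $\pi$ be the product distribution with mean $z$. Every $Y\in\mathcal B$ has
$$\ln\pi(Y)=-H(z)+\sum_i(k_i-m_i)\operatorname{logit}\zeta_i.$$
The numbers $\operatorname{logit}\zeta_i$ increase with $i$ and lie in $[-L,L]$. By (3) and summation by parts, the last sum is at most $3L$.

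Let $c_i=-\ln\Pr[\mathrm{Bin}(|T_i|,\zeta_i)=k_i]\ge0$, so that $\pi(\mathcal B)=\exp(-\sum_ic_i)$. Lemma 8 gives $c_0\le L+3$ if group $0$ is present. Hence
$$\ln|\mathcal B|\ge H(z)-4L-3-\sum_{i\ne0}c_i.\tag{4}$$

*Step 4: paying for the groups.* For $i\neq0$, put
$$\ell_i=|\operatorname{logit}\zeta_i-\operatorname{logit}p|\ge|i|\varepsilon/2,\qquad g_i=\min\{\ell_i^2,\ell_i\}.$$
Let $\phi(t)=\ln(1+e^t)$. The value $d(\zeta_i\|p)$ is the remainder of the first-order Taylor expansion of $\phi$ at $\operatorname{logit}\zeta_i$, evaluated at $\operatorname{logit}p$. We have $\phi''(\operatorname{logit}\zeta_i)=\zeta_i(1-\zeta_i)$ and $|(\ln\phi'')'|\le1$. Consequently,
$$\frac{d(\zeta_i\|p)}{\zeta_i(1-\zeta_i)}\ge\int_0^{\ell_i}(\ell_i-s)e^{-s}\,ds=\ell_i-1+e^{-\ell_i}\ge\frac{g_i}e.$$
With $\sigma_i^2=|T_i|\zeta_i(1-\zeta_i)$, this gives $\sum_{i\ne0}g_i\sigma_i^2\le eD(z)$. Furthermore,
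$$\Lambda:=\sum_{i\ne0}\frac1{g_i}\le2\sum_{1\le i\le2L/\varepsilon+1}\Big(\frac4{i^2\varepsilon^2}+\frac2{i\varepsilon}\Big)=O(\varepsilon^{-2}\ln\ln n).$$
Lemma 8 and the Cauchy–Schwarz inequality yield
$$\mathbb E\sum_{i\ne0}c_i\le5\sum_{i\ne0}\sigma_i\le5\sqrt{eD(z)\Lambda}.$$
By Markov's inequality and the AM–GM inequality, with probability at least $1-\varepsilon$,
$$\sum_{i\ne0}c_i\le\frac5\varepsilon\sqrt{eD(z)\Lambda}\le\varepsilon D(z)+\frac{17\Lambda}{\varepsilon^3}.$$
Substitute this bound and (2) into (4). The terms $\varepsilon D(z)$ cancel, which proves property 2. □

**Setting (B)** Here the move from $x$ to $\hat x$ gains enough entropy to absorb the fluctuations of independent rounding.

**Lemma 10.** In (B), let $\pi$ be the product distribution with mean $\hat x$. For $X\sim\pi$, we have $\pi(X)\le e^{-H(x)}/\varepsilon$ with probability at least $1-\varepsilon$.

*Proof.* Put $u_j=2x_j-1$ and $s=\sum_ju_j^2$. If $s=0$, then $\pi(X)=e^{-H(x)}$ for all $X$, so assume $s>0$. We have
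$$\ln2-h\Big(\frac{1+u}2\Big)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}.$$
Since $2\hat x_j-1=u_j/2$, it follows that $H(\hat x)\ge H(x)+3s/8$.

Let $\lambda_j=\operatorname{logit}\hat x_j$, so that $|\lambda_j|\le|u_j|\ln3\le1.1|u_j|$. Then $\ln\pi(X)=-H(\hat x)+\sum_j\lambda_j(X_j-\hat x_j)$. For $t>0$, Hoeffding's inequality gives
$$\Pr\big[\ln\pi(X)>-H(x)+t\big]\le\exp\Big(-\frac{2(3s/8+t)^2}{1.21\,s}\Big)\le e^{-t},$$
where we used $(3s/8+t)^2\ge3st/2$. Take $t=\ln(1/\varepsilon)$. □

**Correctness** We can now complete the construction.

*Proof of Proposition 5.* Run Algorithm 1. Unless it reports "empty", take $\mathcal C$ and $x$ from Lemma 7.

It suffices to produce polynomially many indexed candidates, one of which has good fraction at least $\rho_0$ and size at least $\rho_0e^{H(x)}$, where $\rho_0=(nQ)^{-O(1)}$. We then estimate each good fraction within $\rho_0/4$ by sampling. We return the largest candidate whose estimate is at least $3\rho_0/4$. It satisfies the proposition with $\rho=\rho_0/e$.

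(A) Call a box *large* if it satisfies the inequality in property 2 of Lemma 9. Here $f\le1$ and $\mathbb Ef(X)\ge\alpha^*-4\varepsilon$. Hence, with probability at least $\varepsilon$, the box is large and $X$ is good. So with probability at least $\varepsilon/2$, the box is large and has good fraction at least $\varepsilon/2$. Independent draws of the box supply the candidates.

(B) Let $\mathcal E$ be the set of good models with $\pi(X)\le e^{-H(x)}/\varepsilon$. Since $f\le12$, Lemmas 7 and 10 give
$$\alpha^*-2\varepsilon\le F(\hat x)\le(\alpha^*-15\varepsilon)+12\varepsilon+12\,\pi(\mathcal E).$$
Thus $\pi(\mathcal E)\ge\varepsilon/12$.

Partition $2^T$ into slabs according to the value of $\sum_{j\in X}\lceil n\lambda_j\rceil$. There are at most $3n^2$ slabs, and these are the candidates. One of them contains a part of $\mathcal E$ of probability at least $\varepsilon/(36n^2)$. That slab has at least $\varepsilon^2e^{H(x)}/(36n^2)$ members. Within a slab, $\pi$ varies by a factor of at most $e$, so its good fraction is at least $\varepsilon/(36en^2)$. □

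## 6 Counting, Sampling and Random Access

We concatenate covers and paddings into one long list, which is never written out. An entry is *marked* if it is good for the threshold that produced it. It is *primary* if it is the first marked occurrence of its model, a device due to Karp, Luby, and Madras (1989). Because the families are indexed, we can efficiently read any entry, test whether it is primary, and locate the primary entry of a given model.

**Theorem 11.** Under Assumption 1, for all $\varepsilon,\delta\in(0,1/2)$, Problem 3 has an efficient solution with $\alpha=\alpha^*-\varepsilon$.

*Proof.* Apply Proposition 5 to each layer with $\varepsilon/16$ in place of $\varepsilon$, and concatenate the returned families. Let $\mathcal Z$ consist of the models with a marked entry. Then $\mathcal R(\theta)\subseteq\mathcal Z\subseteq\mathcal R(\alpha\theta)$. If the list is empty, so is $\mathcal Z$.

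Otherwise, at least a fraction $\rho^2/2$ of the entries are marked. Each model occurs at most twice, so at least a fraction $\rho^2/4$ are primary. Drawing uniform positions until a primary entry appears gives an exactly uniform member of $\mathcal Z$. By the Chernoff bound, $O(\rho^{-2}\delta^{-2}\ln(1/\delta))$ draws estimate $|\mathcal Z|$ as required. □

For random access, primary entries must be frequent in *every prefix* of the list. We arrange this by rotating the paddings.

**Theorem 12.** Under Assumption 1, for all $\varepsilon,\delta\in(0,1/2)$, Problem 4 has an efficient solution with $\alpha=\alpha^*-\varepsilon$.

*Proof.* *Construction.* Put $\varepsilon'=\varepsilon/16$ and $\theta_i=M(1-\varepsilon')^i$ for $i=0,\dots,r$, where $r$ is the first index with $\theta_r\le1$. For each threshold in turn and each layer, apply Proposition 5 with $\varepsilon'$.

Each returned pair forms a *block*. The block starts with $\mathcal B$, rotated cyclically to begin at a uniformly random marked entry, and continues with $\mathcal C$. A last block lists all of $\mathcal F$, with every entry marked. We order the models by the positions of their primary entries.

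*Correctness of the order.* Let $X$ precede $Y$. Suppose that the primary entry of $X$ belongs to threshold $\theta_i$. Then $f(X)\ge(\alpha^*-15\varepsilon')\theta_i$. If $i=0$, then $f(Y)\le\theta_0$. If $i\ge1$, then $f(Y)<\theta_{i-1}$, since otherwise $Y$ would have a marked entry at that earlier threshold. In both cases
$$f(X)\ge(\alpha^*-15\varepsilon')(1-\varepsilon')f(Y)\ge\alpha f(Y).$$
If the primary entry of $X$ is in the last block, then $f(Y)<\theta_r\le1$, so $f(Y)=0$.

*Density of prefixes.* We use the covering argument behind the Hardy–Littlewood maximal inequality. Put $\gamma=\delta/(2(r+1)(n+1))$, and view a padding as a cycle of length $N$. Call a marked entry *bad* if some arc of length at most $N$ that starts there has marked fraction below $\gamma\rho/2$.

Take a minimal collection of such arcs that covers all bad entries. Among any three arcs with a common point, one lies in the union of the other two. The chosen arcs therefore have total length at most $2N$, and there are at most $\gamma\rho N$ bad entries. There are at least $\rho N$ marked entries, so the random start is bad with probability at most $\gamma$.

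Allowing total failure probability $\delta/2$ for Proposition 5, with probability at least $1-\delta$ all calls succeed and no start is bad. A prefix of a block that ends within $\mathcal B$ then has marked fraction at least $\gamma\rho/2$. A longer prefix contains all of $\mathcal B$ and has marked fraction at least $\rho^2/2$. Each model occurs at most $2r+3$ times in the list. Hence the number $\nu(P)$ of primary entries among the first $P$ positions satisfies
$$\nu(P)\ge\frac{\gamma\rho^2}{2(2r+3)}\,P\quad\text{for every }P.\tag{5}$$

*Operations.* Compare only needs the two primary positions. By (5), rejection sampling efficiently draws a uniform primary entry among the first $P$ positions. It also gives, with high probability, an integer estimate $\hat\nu(P)$ within a factor $1\pm\delta'$ of $\nu(P)$, where $\delta'=\delta/3$. (Rounding an estimate of an integer at most doubles its error.) Taking $P$ to be the primary position of $X$ implements Sample and Rank.

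For Select$(K)$, use the exact values $0$ and $|\mathcal F|$ at the two ends of the list. Binary search finds $P$ with $\hat\nu(P-1)\le K-1$ and $\hat\nu(P)\ge K$. Then
$$\frac K{1+\delta'}\le\nu(P)\le\frac{K-1}{1-\delta'}+1\le\frac K{1-\delta'}.$$
Draw $O(\delta^{-1}\ln(1/\delta))$ uniform models among the first $\nu(P)$, and return the one that comes last. With probability at least $1-\delta/2$, its rank exceeds $(1-\delta')\nu(P)$ and so lies in $[(1-\delta)K,(1+\delta)K]$. The remaining $\delta/2$ covers the estimates. □

**Applications** Theorem 12 approximates the whole profile of model values. Let $v_K$ be the $K$-th largest value in $\mathcal F$, and let $X$ have rank $K$. Some model at or after $X$ has value at least $v_K$, and some model at or before $X$ has value at most $v_K$. Hence
$$\alpha v_K\le f(X)\le v_K/\alpha.$$

In (B), choosing $\varepsilon=1/(3M)$ gives an exactly $1/2$-correct order in time polynomial in $n$, $M$ and $1/\delta$, because the values are integers.

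Both settings are preserved when some rules are required and others are forbidden. A user can therefore add such domain knowledge and rerun the algorithms on the remaining models.

## 7 Limits

The first two parts below follow from known hardness results. The third uses a hidden-set function of the kind introduced by Svitkina and Fleischer (2011).

**Theorem 13.**

1. In (A), neither problem has a polynomial-time solution with a constant $\alpha>1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for coverage objectives.
2. In both settings, neither problem can be solved with a constant $\alpha>\alpha^*$ using polynomially many value queries.
3. In (A), for every constant $\alpha>0$, Problem 4 needs superpolynomially many value queries if Select must return the exact rank. This holds even if the construction and Select may each fail with probability $1/3$.

*Proof.* Select$(1)$ returns an $\alpha$-approximate optimum. Sampling at a fine geometric grid of thresholds does the same, up to an arbitrarily small constant loss. Beating $1-1/e$ by a constant is NP-hard for maximum coverage (Feige 1998). Beating $\alpha^*$ by a constant needs superpolynomially many queries, also for randomized algorithms, both in (A) (Nemhauser and Wolsey 1978; Vondrák 2013) and in (B) (Feige, Mirrokni, and Vondrák 2011). This proves parts 1 and 2.

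For part 3, let $s$ be large, $I=s^2$ and $n=I^3$. Let $R$ be a uniformly random $I$-subset of $T$. Consider the matroid rank functions
$$f_0(X)=\min\{|X|,I\},\qquad f_R(X)=\min\{|X|,\ |X\setminus R|+s,\ I\}.$$
They differ on $X$ only if $|X|<2I$ and $|X\cap R|>s$. For fixed $X$, this has probability at most $(2I)^s(I/n)^s=(2/I)^s$. Compare a run on $f_R$ with a run on $f_0$ that uses the same random bits. It follows that an algorithm with $q$ queries outputs a set on which the functions differ with probability at most $(q+1)(2/I)^s$.

Now consider an $\alpha$-correct order for $f_R$. The $2^I$ subsets of $R$ have value at most $s$. Each of the last $2^I$ models equals or follows one of them, and so has value at most $s/\alpha$. At most $(n+1)^{s/\alpha}\le2^{I-1}$ models have size at most $s/\alpha$. Thus at least half of the last $2^I$ models satisfy $f_R(X)<|X|=f_0(X)$.

Selecting a uniformly random rank among the last $2^I$ finds such a model with probability at least $\frac12(\frac23)^2=\frac29$. Hence $q+1\ge\frac29(I/2)^s$, which is superpolynomial in $n=s^6$. □

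## 8 Conclusion

We studied rule sets with a monotone submodular objective under a size bound, and with an unconstrained non-negative submodular objective. In both settings, approximate counting, uniform sampling and approximate random access have the same approximation threshold as finding one model.

The results are theoretical, and we have not tuned the running times or tested the algorithms on data. They do not cover rule lists or objectives that are not submodular. The main question left open is whether the time in setting (A) can be made polynomial in $1/\varepsilon$. Lemma 9 is the only step that prevents this.
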